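# WHEN THE NEAREST-POINT ALGORITHM MAKES NO MISTAKES

Claude

*Autonomous unpublished manuscript*

Wolfe's algorithm for the nearest point in a polytope is applied to $m$ independent standard Gaussian points in Euclidean $n$-space, where $m>n$ is bounded by a fixed power of $n$. The probability that it encloses the origin in a simplex without ever discarding a point is shown to be $\exp(-en^2/(2m\log^2 n))+o(1)$ as $n\to\infty$. In the critical range the limiting distribution of the time of the first discard is also found.

## 1. Introduction

Wolfe's algorithm [17] finds the point of least norm in the convex hull of $P_1,\dots,P_m\in\mathbb R^n$. It maintains a *corral*: an affinely independent subset in which the point $X$ of least norm in the affine hull has positive weights. It starts from the $P_j$ of least norm. Unless $X$ is optimal, a *major cycle* adjoins the point minimizing $X^TP_j$. If the enlarged set is not a corral, *minor cycles* delete points until it is one.

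Wolfe regards the deletions as "mistakes". He reports in his Section 6 that for $m>n$ points drawn from a cube centered at the origin there are almost never any: the first $n+1$ points chosen enclose the origin. This is surprising, since the selection rule pays no attention to the weights. We ask how many points are needed for it to remain true in high dimension, and answer the question for Gaussian points.

Call a run *flawless* if it has no minor cycle and stops at $X=0$ with a corral of $n+1$ points.

**Theorem 1.1** (Threshold). *Fix $b>1$. Let $P_1,\dots,P_m$ be independent standard Gaussian points of $\mathbb R^n$, with $n<m\le n^b$, and set*
$$\lambda=\frac{e\,n^2}{2m\log^2n},\qquad e=2.718\ldots .$$
*As $n\to\infty$, uniformly in $m$:*

(i) *the run is flawless with probability $\exp(-\lambda)+o(1)$;*

(ii) *if $\lambda$ stays bounded and $0\le t\le1$, the first $tn$ major cycles contain no minor cycle with probability $\exp(-\lambda(2t-t^2))+o(1)$.*

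The origin is very likely to lie in the polytope once $m\ge(2+\varepsilon)n$ [16], but order $n^2/\log^2n$ points are needed before the algorithm encloses it at the first attempt. Beyond that order, in the range of the theorem, it almost always finds the exact solution in the least possible number of cycles.

In the worst case the algorithm is exponential. This was shown by De Loera, Haddock and Rademacher [6] for another insertion rule, and by Disser and Mosis [7] for the present one. The convergence rates in [5, 12] bound the work needed for a given accuracy. The linear rate depends on a condition measure, which Rademacher and Shu [14] showed to be exponentially bad, with probability bounded away from zero, for Gaussian points with $m$ proportional to $n$. The classical average-case analyses of the simplex method [1, 3] concern parametric rules. We know of no earlier determination of the number of cycles on random data in high dimension.

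Closest in method is the work on orthogonal matching pursuit, which is essentially the algorithm without its deletions. The analyses [9, 15] concern a planted sparse solution, and Fletcher and Rangan [9] observed that the products of an unused Gaussian column with successive residuals form a Brownian motion. We use that observation. Here nothing is planted, the run continues to full rank, and each chosen point is conditioned on having lost every earlier competition.

The next section collects the tools. Sections 3 and 4 describe the run geometrically and probabilistically. Section 5 shows that the height $z$ of a typical $k$th point in the search direction has Gaussian tail probability about $2(n-k)/(mz^4)$, and Section 6 measures the effect of the conditioning. Section 7 shows that the point becomes a mistake with about $2e$ times that probability. Section 8 adds these probabilities, Section 9 treats $m$ close to $n$, and Section 10 mentions what remains open.

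## 2. Preliminaries

We write $L=\log n$, $\gamma$ for standard Gaussian measure, and $\varphi,\bar\Phi$ for the normal density and upper tail. The positive constants $c,C$ may change from line to line. An event is *negligible* if its probability is $O(m^{-2})$.

**Lemma 2.1** (Convex conditioning). *Let $\xi$ have a log-concave density with respect to $\gamma$, with mean $\mu$ and covariance $\Sigma$. Then $\Sigma\preceq I$ and $\mathbb E\exp(a^T(\xi-\mu))\le\exp(|a|^2/2)$. If its law is $\gamma$ conditioned on a convex set of measure $p$, then*
$$\tfrac12|\mu|^2+\tfrac14\|I-\Sigma\|_F^2\le\log(1/p).$$

*Proof.* The Brascamp–Lieb inequality [4] gives $\Sigma\preceq I$ for $\xi$ and all its exponential tilts, which bounds the Hessian of the logarithm of the generating function. The relative entropy $\log(1/p)$ is at least that of $N(\mu,\Sigma)$, and $t-1-\log t\ge(1-t)^2/2$ on $(0,1]$.

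**Lemma 2.2** (Raising a barrier). *Condition a Brownian motion $B$, started at $0$, on finitely many inequalities $B(T_l)\le\beta_l$. Raising every $\beta_l$ by $a\ge0$ raises each mean $\mathbb EB(T)$ by an amount in $[0,a]$.*

*Proof.* By [13], a density $f$ stochastically dominates $g$ if $f(x\vee y)g(x\wedge y)\ge f(x)g(y)$. Hence the conditioned walk increases stochastically with its barrier and with its starting point. Raising both by $a$ translates it by $a$.

We also use Harris's inequality [11]: increasing functions of independent variables are nonnegatively correlated.

Let $S$ be a martingale from $0$ with at most $n$ steps, whose increments satisfy $\mathbb E(e^{t\Delta_k}\mid\text{past})\le\exp(t^2\sigma_k^2/2)$ with $\sigma_k$ predictable. We call $\sum\sigma_k^2$ its *proxy*, and write $\langle S\rangle$ for the sum of its conditional variances.

**Lemma 2.3** (Martingales). (a) $\mathbb P(\max|S|\ge x,\ \sum\sigma_k^2\le V)\le2e^{-x^2/2V}$.

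(b) *If all $\sigma_k^2\le n^{-0.9}$, $x\asymp\sqrt L$ and $V\asymp1$, then*
$$(2-o(1))\bar\Phi(x/\sqrt V)-\mathbb P(\langle S\rangle<V)\le\mathbb P(\max S\ge x)\le(2+o(1))\bar\Phi(x/\sqrt V)+\mathbb P(\langle S\rangle>V).$$

*Proof.* Part (a) is the exponential supermartingale bound. For (b), embed $S$ in a Brownian motion [10, Theorem A.1]. The duration of step $k$ has the same conditional mean as $\Delta_k^2$, and $p$th moment at most $C_p\mathbb E|\Delta_k|^{2p}$. By Burkholder's inequality, the total duration and $\langle S\rangle$ both differ from $\sum\Delta_k^2$ by $O(n^{-0.4})$ in every $p$-norm. Outside an event less likely than any power of $n$, these differences and the oscillations within single steps are below $n^{-1/4}$. Now apply the reflection principle.

## 3. The run: geometry

The *free run* is the algorithm with its stopping test and minor cycles suppressed. It starts from a point $Q_0$. Let $X_k$ be the point of least norm in the affine hull of $Q_0,\dots,Q_{k-1}$, and $w_i^k$ its weight on $Q_i$. For $k=1,\dots,n$, let $Q_k$ be the unused point minimizing $X_k^TP_j$. Then $X_{n+1}=0$ almost surely.

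The weight $w_k^{k+1}$ is positive exactly when $Q_k$ violates the optimality test. The true run therefore agrees with the free run while the weights are positive, and is flawless if and only if none of the events
$$\mathcal E_i=\{w_i^K\le0\text{ for some }K,\ i<K\le n+1\},\qquad 0\le i\le n,$$
occurs.

Set $r_k=|X_k|$, $u_k=-X_k/r_k$ and $z_k=u_k^TQ_k$. Let $R_k$ be the distance of $Q_k$ from the linear span of its predecessors, and $X_k+\xi_k$ its projection on their affine hull. Then $Q_k-X_k-\xi_k=h_kf_k$ for a unit vector $f_k$, where we put
$$v_k=z_k+r_k,\qquad h_k^2=v_k^2+R_k^2,\qquad s_k=v_k/h_k,\qquad\theta_k=r_ks_k/h_k .$$
The vectors $f_1,\dots,f_{k-1}$ are an orthonormal basis for the directions of that affine hull. We identify $\xi_k$ with its coordinates $(\xi_{kl})_{1\le l<k}$ in this basis. Since $X_k^Tf_k=-r_ks_k$,
$$X_{k+1}=X_k+r_ks_kf_k,\qquad r_{k+1}^2=(1-s_k^2)r_k^2. \tag{3.1}$$

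Let $g_i^k=\sum_{l<k}g_{il}f_l$ be the gradient of the $i$th barycentric coordinate on the affine hull. For $i\ge1$ we have $g_{il}=0$ when $l<i$, $g_{ii}=1/h_i$, and $w_i^{i+1}=\theta_i$. For $k>i$ the coordinate vanishes at $Q_k$, so
$$g_{ik}=-\big(w_i^k+\xi_k^Tg_i^k\big)/h_k,\qquad w_i^{k+1}-w_i^k=r_ks_kg_{ik}. \tag{3.2}$$
For $i\ge1$ it also vanishes at $X_i$, whence
$$|w_i^k|\le r_i|g_i^k|. \tag{3.3}$$

## 4. The run: probability

We take $Q_0$ fixed, with $n/2\le|Q_0|^2\le2n$, and the other $m-1$ points independent with law $\gamma$. The note at the end of this section justifies this.

Call $(z_k,R_k)_{k\le n}$ the *skeleton*. It determines $r_k,v_k,h_k,s_k,\theta_k$, and also
$$T_{kl}=r_l^2/r_k^2-1,\qquad\beta_{kl}=z_l\sqrt{1+T_{kl}}-z_k\qquad(l\le k).$$
Let $\Omega_k=\{x:u_l^Tx\le z_l\text{ for }1\le l\le k\}$.

**Lemma 4.1** (The law of the run). *We have $\gamma(\Omega_k)=\gamma(\Omega_{k-1})\exp(-E_k/(m-k))$ with independent standard exponentials $E_k$, and $R_k^2$ is chi-square with $n-k$ degrees of freedom. Given the skeleton, the $\xi_k$ are independent, and $\xi_k$ is standard Gaussian conditioned on*
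$$B(T_{kl}):=\sum_{l\le j<k}r_js_j\xi_{kj}/r_k\ \le\ \beta_{kl},\qquad1\le l<k. \tag{4.1}$$
*Before the conditioning, $B$ is a Brownian motion sampled at the times $T_{kl}$.*

*Proof.* By induction, given the first $k-1$ choices, the $m-k$ unused points are independent with law $\gamma(\cdot\mid\Omega_{k-1})$. So $\gamma(\Omega_k)/\gamma(\Omega_{k-1})$ is the maximum of $m-k$ uniform variables.

Given also $z_k$, the point $Q_k$ is Gaussian conditioned on $u_k^Tx=z_k$ and $x\in\Omega_{k-1}$. This does not constrain its component orthogonal to the previous points. By (3.1), $r_lu_l=r_ku_k+\sum_{l\le j<k}r_js_jf_j$, which turns $Q_k\in\Omega_{k-1}$ into (4.1).

The conditional law of $(z_k,R_k,\xi_k)$ thus depends on the past only through its skeleton, and the joint density factors as claimed.

Let $p_k$ be the unconditioned probability of (4.1). Given the past,
$$z_k\text{ has density at most }m\,\varphi(z_k)\,p_k/\gamma(\Omega_{k-1}). \tag{4.2}$$
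In particular, with probability $1-O(1/n)$, $p_k\ge\gamma(\Omega_{k-1})/(mn^2)$ for all $k$.

*Note.* In the true problem $Q_0$ has least norm, which lies in the stated range with probability $1-o(1)$. Given $Q_0$, the other points are conditioned to avoid a ball of measure $q$, where $\mathbb Eq=1/(m+1)$. That conditioning has probability $(1-q)^{m-1}$, which is bounded below in probability. So events of probability $o(1)$ in our model remain so, and this suffices in Section 9.

When $m/n\to\infty$ we can couple the two models. Independently with probability $q$, shrink each point other than $Q_0$ radially into the ball, so as to restore the law $\gamma$. The chance that a point used by the true free run is shrunk is at most $n/m$. Otherwise the two runs coincide, provided all $z_k>0$ in our model. That holds with probability $1-o(1)$ by (5.1) below.

## 5. The skeleton

In Sections 5–8 we suppose $n^{1+\varepsilon}\le m\le n^b$ for an arbitrary fixed $\varepsilon>0$. Constants may depend on $\varepsilon$ and $b$. Put
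$$N_k=n-k,\quad a_k=\min(k,n+1-k),\quad\tau_k=-2\log r_k,\quad T_0=(\log L)^2/L,\quad A=e^{\sqrt L}.$$
By standard tail bounds, the following hold with probability $1-o(1)$:

- $E_k\ge n^{-2}$ for all $k$, and $E_k\ge L^{-21}$ when $a_k\le L^{20}$;
- $|\sum_{k\in I}(E_k-1)|\le CL|I|^{1/2}$ for every interval $I$;
- $|R_k^2-N_k|\le C(\sqrt{N_kL}+L)$, and $R_k\ge1/L$ for $k<n$;
- $p_k\ge n^{-C}$ for all $k$.

*We fix such a skeleton.* All estimates through Section 8 are conditional on it and uniform in it.

Let $\omega_k=m\gamma(\Omega_{k-1}\setminus\Omega_k)=E_k(1+O(n^{-c}))$. Then $\omega_k/m\le\bar\Phi(z_k)\le1-\gamma(\Omega_n)\le2n/m$, so $z_k\asymp\sqrt L$. The increment $r_{k+1}^{-2}-r_k^{-2}=v_k^2/(r_kR_k)^2$ is at least $c/n$, and is at most $C/n$ while $r_k^2\ge L$. It follows that
$$z_k\asymp\sqrt L,\quad v_k^2\asymp\frac nk+L,\quad h_k^2\asymp N_k+L,\quad\frac c{a_k}\le s_k^2\le\frac{CL}{a_k},\quad s_k\asymp s_{k-1}. \tag{5.1}$$
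Since $\tau_{k+1}-\tau_k=-\log(1-s_k^2)$, we also have $|\log(a_k/a_l)|\le C|\tau_k-\tau_l|$ and $\tau_n-\tau_1\le CL^2$.

Under $\gamma$ the variables $u_k^Tx$ have the law of $U(\tau_k)$, where $U$ is the stationary Gaussian process with covariance $e^{-|\tau-\tau'|/2}$. If $\sigma$ is the first $k$ with $U(\tau_k)>z_k$, then $m\,\mathbb P(\sigma=k)=\omega_k$. Our task is to recover a barrier from its first-passage probabilities.

**Lemma 5.1** (Rough heights). *For all $k$, $m\bar\Phi(z_k)=a_kL^{O(1)}$.*

*Proof.* Condition on $U(\tau_k)>z_k$. With probability $1-o(1)$ we have $U(\tau_k)\le2z_k$, and the independent process $U(\tau)-e^{-|\tau-\tau_k|/2}U(\tau_k)$ is $o(\sqrt L)$ throughout $[\tau_1,\tau_n]$. Then $\tau_k-\tau_\sigma\le C$, which leaves $O(a_k)$ possible values of $\sigma$. Hence $m\bar\Phi(z_k)\le Ca_kL$.

If $a_k\le L^{20}$, the lower bound follows from $m\bar\Phi(z_k)\ge\omega_k$. Otherwise consider $k-a_kL^{-3}\le l<k$, for which $\tau_k-\tau_l\le CL^{-2}$. Since
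$$\mathbb P(U(\tau_l)\le z_l,\ U(\tau_k)>z_k)\ge\omega_k/m\ge n^{-C},$$
we have $z_l\ge z_k-C/\sqrt L$. By the reflection principle, $U$ reaches this level in so short an interval with probability at most $C\bar\Phi(z_k)$. Thus $ca_kL^{-3}\le\sum_l\omega_l\le Cm\bar\Phi(z_k)$.

Consequently $z_k^2-z_l^2=O(\log L+|\tau_k-\tau_l|)$. Using this for bounded $T_{kl}$, and (5.1) for large $T_{kl}$, we get
$$\beta_{kl}\ge c\sqrt L\min(T_{kl},\sqrt{T_{kl}})\qquad\text{when }T_{kl}\ge T_0 .$$
A union bound over dyadic time intervals now gives, for unconditioned $B$ and $T\ge T_0$,
$$\mathbb P\big(B(T_{kl})>\tfrac12\beta_{kl}\text{ for some }l\text{ with }T_{kl}\ge T\big)\le Ce^{-cL\min(T,1)}. \tag{5.2}$$

The next proof uses the connection between inverse first-passage problems and optimal stopping, for which see Ekström and Janson [8].

**Lemma 5.2** (Heights). *If $a_k\ge A^{1/4}$, then*
$$m\bar\Phi(z_k)=\big(1+O(L^{-1/4})\big)\frac2{z_k^2s_k^2}.$$

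*Proof.* Let $z=z_k$ and $\kappa=2/(zs_k)^2$, and define $\bar z$ by $m\bar\Phi(\bar z)=\kappa$. By Lemma 5.1, $\bar z-z=O(\log L/\sqrt L)$. We must show that $y^*=z(z-\bar z)$ is $O(L^{-1/4})$.

For $l\le k$ write $U(\tau_l)=W(t_l)/\sqrt{t_l}$, with $W$ a Brownian motion and $t_l=r_k^2/r_l^2$. Set
$$x_l=z^2(1-t_l),\qquad Y_l=z(W(t_l)-\bar z)+x_l/2,\qquad F_l(y)=\frac m\kappa\,\mathbb P(Y_l>y,\ \sigma>l).$$
Let $F_l^0$ be $F_l$ without the condition on $\sigma$. Each step removes an upper tail of mass $\omega_l/m$. So, with $Z$ a Brownian motion of drift $\frac12$,
$$F_l(y)=\big(\mathbb EF_{l-1}(y+Z(x_{l-1}-x_l))-\omega_l/\kappa\big)_+ . \tag{5.3}$$

Let $l_0$ be the last index with $x_{l_0}\ge3z^2T_0$, and $\bar x=x_{l_0}\asymp(\log L)^2$. Between $l_0$ and $k$ we have $s_l/s_k=1+O(T_0)$, so
$$\sum_{l<l'\le j}\omega_{l'}/\kappa=\tfrac12(x_l-x_j)(1+O(T_0))+O(L^{-10}). \tag{5.4}$$
In the same range, expansion of $\bar\Phi$ gives $F_l^0(y)=e^{-y}(1+O(\bar x^2/L))$ for $|y|\le10\bar x$, and $F^0_l(y)\le Ce^{2|y|}$ for all $y$.

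By (5.3), $F_j(y)$ is the value of the following game. A player follows $y+Z$ from index $j$ back to $l_0$, paying $\omega_l/\kappa$ for step $l$. The player may quit with no reward, and otherwise collects $F_{l_0}$ of the final position.

Now $V(y)=(e^{-y}-1+y)\mathbf 1_{y<0}$ is nonnegative and continuously differentiable, with $V''+V'=\mathbf 1_{y<0}$. By Itô's formula it is the value of the corresponding continuous game with running cost $\frac12$ and final reward $V$; it is optimal to quit on reaching $[0,\infty)$.

The costs of the two games are compared by (5.4), and rounding a quitting time to the grid costs $O(1/\kappa)$. To compare the rewards, let $|y|\le1$, $x_j\le1$ and $Y=y+Z(\bar x-x_j)$. Then
$$\begin{aligned}
\mathbb E(F^0_{l_0}-F_{l_0})(Y)&=\tfrac m\kappa\mathbb P(Y_j>y,\ \sigma\le l_0)\le Ce^{-c\bar x},\\
\mathbb E|F^0_{l_0}(Y)-e^{-Y}|&\le C\bar x^2/L,\\
\mathbb E|e^{-Y}-V(Y)|&\le2\,\mathbb Ee^{-Y/2}\le Ce^{-\bar x/8}.
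\end{aligned}$$
The first line follows from (5.2): given $Y_j>y$, the excess $U(\tau_j)-z_j$ is below every $\beta_{jl}/2$ with $l\le l_0$, except with probability $Ce^{-c\bar x}$. We conclude that
$$|F_j(y)-V(y)|\le L^{-3/4}\qquad(|y|\le1,\ x_j\le1).$$
Put $\eta=L^{-1/4}$. Then $F_k(-\eta)>0$. Since $F_k$ vanishes on $[y^*,\infty)$, we have $y^*>-\eta$.

For the upper bound, suppose $F_j(y')\le\delta$, where $0\le y'\le\eta$ and $L^{-2}\le\delta\le L^{-3/4}$. Let $3\delta\le x_j-x_l\le4\delta$. The cost of the steps between $j$ and $l$ exceeds $\delta$, so (5.3) and Jensen's inequality give
$$F_l(y'+\eta)\le\mathbb E\big(F_j(y'+\eta+Z(x_j-x_l))-\delta\big)_+\le Ce^{-c\eta^2/\delta}.$$
Apply this on two consecutive intervals ending at $k-1$, first with $(y',\delta)=(0,L^{-3/4})$ and then with $(\eta,L^{-2})$. The result is $F_{k-1}(2\eta)\le Ce^{-cL^{3/2}}$. If $y^*\ge3\eta$, then $\omega_k/\kappa=\mathbb EF_{k-1}(y^*+Z(x_{k-1}))$ obeys a bound of the same form, contradicting $\omega_k\ge n^{-C}$. This completes the proof.

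Put
$$\nu=n/(mL^2),\qquad\zeta=2\log(m/n),\qquad z_*=\min_kz_k .$$
Since $s_k^2\ge cL/n$, the two lemmas give
$$\bar\Phi(z_*)\le C\nu,\qquad e^{-z_*^2/2}\le C\sqrt L\,\nu. \tag{5.5}$$
Call $k$ a *bulk* index if $a_k\ge nL^{-2/3}$. For these, and indeed whenever $a_k\ge nL^{-2/3}/2$,
$$r_k\le e^{-cL^{1/3}},\qquad z_k^2\sim\zeta,\qquad\bar\Phi(z_k)\sim\frac{2N_k}{m\zeta^2}. \tag{5.6}$$

## 6. The drift

Let $\mu_k,\Sigma_k$ be the mean and covariance of $\xi_k$. Let $D_k(T)=-\mathbb EB(T)$ under the conditioning (4.1). This function is linear on $[T_{k,l+1},T_{kl}]$, and its slope $d_{kl}$ there satisfies
$$\mu_{kl}=-s_l\,d_{kl}\,r_l/r_k .$$
Gaussian integration by parts shows that $d_{kl}$ is the sum, over $j\le l$, of the conditioned densities of $B(T_{kj})$ at $\beta_{kj}$. Hence $D_k$ is nondecreasing and concave.

Write $T=T_{kl}$, and let $\psi$ be the unconditioned probability of violating (4.1) after time $T/2$. We claim that
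$$d_{kl}\le C\sqrt{L/T},\qquad d_{kl}\le CT^{-1/2}\psi^{0.9}/(1-\psi). \tag{6.1}$$
The first bound follows from $D_k(T)\le\sqrt T|\mu_k|$ and Lemma 2.1.

For the second, let $\mathcal A,\mathcal B$ be the events that the constraints hold up to, and after, time $T/2$. Let $Y=B(T)-B(T/2)$. Since $\mathbb E[Y;\mathcal A]=0$, the inequalities of Harris and Hölder give
$$-\mathbb E[Y;\mathcal A\cap\mathcal B]\le\mathbb P(\mathcal A)\,\mathbb E[Y_+;\mathcal B^c]\le C\,\mathbb P(\mathcal A)\sqrt T\,\psi^{0.9},$$
and also $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)(1-\psi)$. This bounds $D_k(T)-D_k(T/2)$, and concavity gives the claim.

**Lemma 6.1.** *The strictly lower triangular matrix $H_{kl}=\mu_{kl}/h_k$ has operator norm $o(1)$, and $\sum_kH_{kl}^2\le s_l$.*

*Proof.* We have $|H_{kl}|=s_ks_ld_{kl}\sqrt{1+T_{kl}}/v_k$. By (6.1) and (5.2), this is at most $Cs_ks_l/\sqrt{T_{kl}}$ if $T_{kl}\le2T_0$, and at most $s_ks_lL^{-10}$ otherwise. The times $T_{kl}$ have spacing at least $s_l^2$ in $l$, and at least $cs_k^2$ in $k$. Therefore
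$$\sum_l|H_{kl}|s_l\le C\sqrt{T_0}\,s_k,\qquad\sum_k|H_{kl}|s_k\le C\sqrt{T_0}\,s_l .$$
Schur's test gives the first assertion. The second follows from $|H_{kl}|\le|\mu_k|/h_k\le Cs_k$.

**Lemma 6.2** (Total drift). *The sum $\sum s_k^2d_{kl}$ over $k>l$ with $T_{kl}\le2T_0$ is $O(\log L)$. If $a_l\ge A^{1/2}$, it equals $(2+o(1))/z_l$.*

*Proof.* The first assertion follows from (6.1) and the spacing just used.

For the second, rescale by setting $\tilde D_k(x)=z_kD_k(x/z_k^2)$. By Lemma 5.2, the rescaled constraints up to time $2z_k^2T_0$ read
$$B(x)\le x/2+O(L^{-1/4}),$$
on a grid of mesh $o(1)$. The later constraints are controlled by (5.2).

Raise them all by a fixed $a>0$. The indicator of the conditioning event then converges in probability to that of $\{B(x)\le a+x/2\text{ for all }x\}$, an event of probability $1-e^{-a}$. Let $-D^a$ be the mean of $B$ given this event. By Lemma 2.2, $\limsup|\tilde D_k(x)-D^a(x)|\le a$. So $D^a$ has a uniform limit $D^0$ as $a\to0$, and $\tilde D_k(x)\to D^0(x)$ uniformly in $k$.

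Given that the line $a+x/2$ is hit, the hitting time has mean $2a$, so the position at the hit has mean $2a$. Optional stopping gives $D^a(\infty)=2ae^{-a}/(1-e^{-a})$. Thus $D^0(\infty)=2$.

We need a dominating function for the slopes. For $1\le x\le2z_k^2T_0$, (6.1) gives $\tilde D_k'(x)\le Ce^{-cx}$. For $x\le1$, raise the constraints by $x^{1/3}+CL^{-1/4}$. By Harris's inequality they then hold with probability at least $cx^{1/3}$, so Lemma 2.2 and Cauchy–Schwarz give
$$\tilde D_k(x)\le C(x^{1/3}+L^{-1/4}).$$
We also have $\tilde D_k(x)\le C\sqrt{Lx}$. Together these give $\tilde D_k(x)\le Cx^{1/6}$, and so $\tilde D_k'(x)\le Cx^{-5/6}$.

By concavity the slopes converge wherever $D^0$ is differentiable, even at points tending to such a point. The points $z_l^2T_{kl}$ have spacing $(1+o(1))z_l^2s_k^2$, and $z_k\sim z_l$. By dominated convergence, $z_l$ times our sum tends to $\int_0^\infty(D^0)'=2$.

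## 7. The weights

Each insertion dilutes the earlier weights. To allow for this, let
$$\Pi_k=\prod_{j=1}^k(1-\theta_j),\qquad\hat\theta_k=\theta_k/\Pi_k,\qquad\theta_0=\Pi_0=1 .$$
For $k\ge1$ we have $\theta_k=s_k^2r_k/v_k\le\min(s_k^2,1-c)$, and
$$\theta_k\le2(r_k-r_{k+1})/v_k,\qquad\sum_k\theta_k/v_k\le2/z_*,\qquad\Pi_k\asymp1/k+L/n. \tag{7.1}$$
For the last relation use $1-\theta_k=(1-s_k^2)(1+v_kz_k/R_k^2)$ up to $k=cn/L$, where the second factors have bounded product. The later $\theta_k$ have bounded sum.

Fix $i$ and drop it from $w_i^k$ and $g_i^k$. The variables
$$\chi_k=(\xi_k-\mu_k)^Tg^k,\qquad k>i,$$
are martingale differences, with proxy $|g^k|^2$ by Lemma 2.1.

**Lemma 7.1** (Representation). *There are numbers $G_l^K$, depending only on the skeleton, such that*
$$w^K/\Pi_{K-1}=G_i^K\hat\theta_i-\sum_{i<k<K}G_k^K\hat\theta_k\chi_k . \tag{7.2}$$
*Suppose $l\ge n/L$ or $m\ge n^{1.9}$. Then $G_l^K=1+o(1)$. If also $a_l\ge A^{1/2}$, then $G_l^K=1+O(1/L)$. If $a_l\ge nL^{-2/3}/2$ and $T_{Kl}>2T_0$, then $G_l^K=1+(2+o(1))/\zeta$.*

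Here $T_{n+1,l}=\infty$.

*Proof.* Put $M_{kl}=s_k^2d_{kl}/v_k$, with $M_{k0}=0$. By (3.2), the increments $\delta_i=\theta_i$ and $\delta_k=w^{k+1}-w^k$ satisfy
$$\delta_k=-\theta_k\chi_k+\sum_{i\le l<k}(M_{kl}-\theta_k)\delta_l .$$
The coefficient $G^*_l$ of the $l$th source term in $w^K$ therefore solves $G^*_l=1+\sum_{l<k<K}(M_{kl}-\theta_k)G^*_k$. With $G_l^K=G^*_l\Pi_l/\Pi_{K-1}$ this gives (7.2), and the equation becomes
$$G_l^K=1+\Lambda_l-\sum_{l<j<K}\frac{\theta_j\Lambda_j}{1-\theta_j},\qquad\Lambda_l=\sum_{l<k<K}M_{kl}\frac{\Pi_l}{\Pi_k}G_k^K . \tag{7.3}$$

For $T_{kl}\le2T_0$ we have $\Pi_k\sim\Pi_l$ and $v_k\sim v_l$. By Lemma 6.2, the coefficients $M_{kl}\Pi_l/\Pi_k$ for these $k$ sum to $O(\log L/v_l)$, and to $(2+o(1))/(z_lv_l)$ when $a_l\ge A^{1/2}$.

The remaining coefficients sum to $O(L^{-10})$. Indeed $\Pi_l/\Pi_k\le C\min(1+T_{kl},n)$, and the ratio is bounded if $l\ge n/L$. So (6.1) and (5.2) suffice unless $l<n/L$ and $T_{kl}>2L^2$. At times $t\ge L^2$ the barrier exceeds $(z_*-C/\sqrt L)\sqrt t$, so in that case $\psi\le L^Cn/m$. The contribution is then at most $L^C\sqrt n\,(n/m)^{0.9}\le n^{-0.3}$.

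Backward induction in (7.3), using (7.1), gives $G_l^K=1+O(\log L/\sqrt L)$. Substituting this in (7.3) gives the two finer assertions, since $\sum_{j>l}\theta_j\le r_l$ and $r_{\lfloor n/2\rfloor}\le n^{-c}$.

Let $\rho_k=r_k/(r_k+z_*)$. Let $\eta_i=1/L$ if $a_i\ge A$, and $\eta_i=1$ otherwise. Let $K^*$ be the first $K>i$ for which $w^K/\Pi_{K-1}\notin(0,2\hat\theta_i)$.

**Lemma 7.2** (Gradients). *Let $i\ge1$. Outside a negligible event,*
$$\max\big(h_i^2/h_k^2,\ h_i^2|g^k|^2\big)\le(1+C\eta_i)(\rho_i/\rho_k)^{C/L} \tag{7.4}$$
*for $i<k\le\min(K^*,n)$. For bulk $i$ this holds for all $i<k\le n$.*

*Proof.* Since $\log(\rho_l/\rho_{l+1})\ge z_*s_l^2/2v_l\ge z_*^2/2h_l^2$,
$$\sum_{i\le l<k}h_l^{-2}\le\frac CL\log(\rho_i/\rho_k).$$
When $N_k<L^3$ a constant factor in (7.4) is harmless, for either $\eta_i=1$ or $\log(\rho_i/\rho_k)\ge cL$. The bound on $h_i^2/h_k^2$ now follows from the concentration of $R_k^2$ and
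$$\log\frac{N_i+L}{N_k+L}\le C\sum_{i\le l<k}h_l^{-2}.$$

Equation (3.2) reads
$$g_{il}+\sum_{i\le j<l}H_{lj}g_{ij}=-(\chi_l+w^l)/h_l\qquad(l>i). \tag{7.5}$$
By Lemma 6.1,
$$|g^k|^2\le(1+12s_i)h_i^{-2}+12\sum_{i<l<k}\big(\chi_l^2+(w^l)^2\big)/h_l^2 .$$
Before $K^*$, the terms in $w^l$ contribute at most
$$C\hat\theta_i^2\Big(\frac1{(i+1)n}+\frac{L^3}{n^2}\Big)\le\frac{C\eta_i}{h_i^2},$$
by (7.1) and $\hat\theta_i\asymp nr_i/(v_ih_i^2)$. For bulk $i$ we may instead use $|w^l|\le|g^l|$, from (3.3), without stopping.

The variables $\hat\chi_l=\chi_l/|g^l|$ satisfy $\mathbb E(e^{t\hat\chi_l^2}\mid\text{past})\le e^{2t}$ for $0\le t\le\frac14$. Hence, outside a negligible event, for all $k$,
$$\sum_{i<l<k}\hat\chi_l^2/h_l^2\le2\sum_{i<l<k}h_l^{-2}+\frac{CL}{N_k+L}.$$
The discrete Gronwall inequality completes the proof.

For $i=0$ the same proof gives $h_1^2|g^k|^2\le C(\rho_1/\rho_k)^{C/L}$ up to $K^*$. Since $\hat\theta_0\asymp\hat\theta_1$, this index is treated below like $i=1$.

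**Lemma 7.3** (Any point). *Let $m\ge n^{1.9}$. Then $\mathbb P(\mathcal E_i)\le n^{-c}$ for all $i$, and $\mathbb P(\mathcal E_i)\le C\sqrt L\,\nu$ if $a_i\ge A$.*

*Proof.* We have
$$1-\theta_j\ge1-s_j^2\rho_j\ge\Big(\frac{r_{j+1}+z_*}{r_j+z_*}\Big)^2,$$
so $\Pi_i/\Pi_k\le(1+C\eta_i)(r_i+z_*)^2/(r_k+z_*)^2$. Also $\theta_k^2=(r_k^2-r_{k+1}^2)/h_k^2$. By (7.4), the martingale $\sum\hat\theta_k\chi_k$ stopped at $K^*$ has proxy at most
$$(1+C\eta_i)\frac{(r_i+z_*)^4}{h_i^4\Pi_i^2}\int_0^{r_i}\Big(\frac{\rho_i}\rho\Big)^{C/L}\frac{2r\,dr}{(r+z_*)^4},\qquad\rho=\frac r{r+z_*}.$$
The measure in the integral is $2\rho(1-\rho)\,d\rho/z_*^2$. The proxy is therefore at most $(1+C\eta_i)\hat\theta_i^2/z_*^2$.

For each $K$ apply Lemma 2.3(a) to the stopped sum $\sum(G_k^K-1)\hat\theta_k\chi_k$. Outside a negligible event, all these sums are $o(\hat\theta_i)$. If $a_i\ge A$ they are $O(\hat\theta_i/L)$, because the indices $k>i$ with $a_k<A^{1/2}$ carry only a fraction $e^{-cL}$ of the integral.

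So, by (7.2), $\mathcal E_i$ requires the stopped martingale to reach $(1-o(1))\hat\theta_i$ in absolute value, and $(1-C/L)\hat\theta_i$ if $a_i\ge A$. Lemma 2.3(a) and (5.5) give the result.

Let $J=\lfloor nL^{-3/4}\rfloor$. For bulk $i$, let $\mathcal E_i'$ be the event that $w_i^K\le0$ for some $i<K\le i+J$. It depends only on $\xi_{i+1},\dots,\xi_{i+J-1}$.

**Lemma 7.4** (Typical points). *For all but $n^{2/3}$ bulk indices $i$, which we call regular,*
$$\mathbb P(\mathcal E_i)\sim\mathbb P(\mathcal E_i')\sim2e\,\bar\Phi(z_i).$$
*For bulk indices $i<j\le i+J$ we have $\mathbb P(\mathcal E_i'\cap\mathcal E_j')\le C\sqrt L\,\nu^2$.*

*Proof.* We disregard negligible events throughout; their probability is $o(\nu^2)$.

(a) *Reduction to a martingale.* Let
$$S_i^K=\frac{v_i}{\theta_i}\sum_{i<k<\min(K,i+J)}\theta_k\chi_k,$$
stopped if (7.4) fails. Since $\theta_i/v_i=r_i/h_i^2$, (7.4) gives, for every $k>i$,
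$$(v_i\theta_k|g^k|/\theta_i)^2\le(1+C/L)(r_i/r_k)^{C/L}(r_k^2-r_{k+1}^2)/r_i^2 . \tag{7.6}$$
These numbers have sum at most $1+C/L$, and those with $k<i+J$ are below $n^{-0.95}$. Those with $k\ge i+J$ sum to at most $e^{-cL^{1/4}}$. For any $K$, those with $k<K$ and $T_{Kk}\le2T_0$ sum to $O(T_0)$. Moreover $\Pi_k/\Pi_i=1+O(r_i)$.

Lemma 7.1 now shows that, when $T_{Ki}>2T_0$,
$$\frac{v_i\Pi_i}{\theta_i\Pi_{K-1}}\,w^K=(1+2/\zeta)(z_i-S_i^K)+o(L^{-1/2}).$$
Indeed, the random part of the error has proxy $o(L^{-2})$, so Lemma 2.3(a) bounds it for all $K$ at once. When $T_{Ki}\le2T_0$, the same lemma gives $w^K>0$ and $S_i^K=o(\sqrt L)$. Thus both $\mathcal E_i$ and $\mathcal E_i'$ lie between two events of the form $\{\max S_i\ge z_i\pm o(L^{-1/2})\}$.

(b) *The conditioning costs little variance.* By Lemma 2.1, an orthonormal eigenbasis of $I-\Sigma_k$ contains at most $CL^5$ vectors $a$ with eigenvalue above $L^{-2}$. For each, put $a'=(I+H^T)^{-1}a$, with $H$ restricted to indices below $k$. Then $|a'|\le2$, and $a'$ does not depend on $i$.

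Call $(i,k)$ *bad* if some $|a'_i|>L^{-5}$. Each $k$ lies in $O(L^{15})$ bad pairs. Call $i$ *regular* if it lies in at most $\sqrt n$ of them. This excludes $O(\sqrt nL^{15})$ indices.

By (7.5),
$$a^Tg^k=a'_i/h_i-\sum_{i<l<k}a'_l(\chi_l+w^l)/h_l .$$
For $k\le i+J$ we have $|g^k|^2\sim1/N_i$, by (7.4) and $|g^k|\ge1/h_i$. The terms in $\chi_l$ sum to $O(L/N_i)$ by Lemma 2.3(a), and those in $w^l$ to $O(r_i|g^k|)$ by (3.3). So, unless $(i,k)$ is bad, $|a^Tg^k|\le CL^{-5}|g^k|$ for each $a$, and
$$\mathbb E(\chi_k^2\mid\text{past})=(1-O(L^{-2}))|g^k|^2 .$$

(c) *The variance.* Let $i$ be regular and $i<k\le i+J$. By (b) and Burkholder's inequality,
$$\sum_{i<l<k}\chi_l^2=(1+o(1))\frac{k-i}{N_i}+O(n^{-1/3}).$$
Solve (7.5) for the coordinates of $g^k$ beyond the $i$th, using Lemma 6.1 and (3.3). This yields
$$h_i^2|g^k|^2=1+(1+o(1))\frac{k-i}{N_i}+O(n^{-1/8}).$$
The ratio $h_i^2/h_k^2$ has the same expansion, and $(k-i)/N_i\sim(\tau_k-\tau_i)/\zeta$. Hence
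$$\langle S_i\rangle=\sum_{i<k<i+J}\frac{r_k^2-r_{k+1}^2}{r_i^2}\Big(1+(2+o(1))\frac{\tau_k-\tau_i}\zeta\Big)+O(L^{-2})=1+\frac{2+o(1)}\zeta,$$
since $\int_0^\infty te^{-t}dt=1$. By (a) and Lemma 2.3(b), both probabilities are asymptotic to
$$2\bar\Phi\Big(\sqrt{z_i^2-2+o(1)}\Big)\sim2e\,\bar\Phi(z_i).$$

(d) *Pairs.* By (3.2), $|g_{ij}|\le CL/(h_ih_j)$. For $j<k\le i+J$, apply Cauchy–Schwarz to the coordinates beyond the $j$th and use (7.4). This gives
$$|(g_i^k)^Tg_j^k|\le\frac{C(1+\tau_k-\tau_i)}{L\,h_ih_j}.$$
Stop each of $S_i,S_j$ when it reaches $z_*-L^{-1/2}$, and add them. The cross terms in the proxy of the sum total at most
$$\frac CL\sum_{k>j}\frac{r_k^2-r_{k+1}^2}{r_ir_j}(1+\tau_k-\tau_i)=O(1/L),$$
so the proxy is at most $2+C/L$. On $\mathcal E_i'\cap\mathcal E_j'$ the sum reaches $2z_*-2L^{-1/2}$. By Lemma 2.3(b) and (5.5), this has probability at most $Ce^{-z_*^2}/\sqrt L\le C\sqrt L\,\nu^2$.

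## 8. Counting the mistakes

We now prove Theorem 1.1 for $m\ge n^{1+\varepsilon}$. Let $Z$ count the regular $i$ for which $\mathcal E_i'$ occurs. By Lemma 7.4 and (5.6),
$$\mathbb EZ\sim\sum_{i\le n}\frac{4eN_i}{m\zeta^2}\sim\frac{e\,n^2}{2m\log^2(m/n)}\asymp n\nu .$$
Each $\mathcal E_i'$ is independent of the family of those with $|j-i|>J$. Over the remaining pairs of regular indices,
$$\Delta:=\sum_{|i-j|\le J}\mathbb P(\mathcal E_i')\mathbb P(\mathcal E_j')+\sum_{0<|i-j|\le J}\mathbb P(\mathcal E_i'\cap\mathcal E_j')\le CL^{-1/4}(n\nu)^2 .$$
It suffices to treat sequences along which $\lambda$ has a limit in $[0,\infty]$.

If $\lambda\to\infty$, Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mathbb EZ+CL^{-1/4}\to0$.

If $\lambda$ is bounded, then $m\ge n^{1.9}$ and $\mathbb EZ=\lambda+o(1)$. Under the independence just stated, Theorem 1 of [2] gives $|\mathbb P(Z=0)-e^{-\mathbb EZ}|\le\Delta\to0$. By Lemmas 7.3 and 7.4, the probability that some $\mathcal E_i$ occurs without being counted in $Z$ is at most
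$$CAn^{-c}+CnL^{-2/3}\sqrt L\,\nu+o(n\nu)=o(1).$$
This proves (i).

Every counted mistake occurs within $J=o(n)$ cycles of its point's entry. The indices $i\le tn$ supply the fraction $2t-t^2+o(1)$ of $\sum N_i$. The same argument restricted to those indices proves (ii).

## 9. Few points

When $m$ is close to $n$ the heights need not be large, and a different argument is required. To be safe from a change of sign, most weights must be large compared with the later ones. We show that this is incompatible with their having sum one.

**Theorem 9.1.** *There is an absolute $\varepsilon>0$ such that, for $n<m\le n^{1+\varepsilon}$ independent standard Gaussian points, the run is flawless with probability $o(1)$.*

*Proof.* Let $\delta<\frac12$ be an absolute constant, chosen at the end. Put $\varepsilon=\delta/4$ and $K=\lfloor(1-\delta)n\rfloor$.

A Gaussian point lies within distance $1$ of the span of $K-1$ others with probability at most $(e/\delta n)^{\delta n/2}$. There are at most $n(2en^\varepsilon)^n$ such configurations, so with probability $1-o(1)$ this happens for none. On a flawless run some weight of $X_K$ is at least $1/n$, and then $r_K\ge1/n$.

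Pass to the model of Section 4. With probability $1-o(1)$ we have $\gamma(\Omega_K)\ge\delta/2$, and, by (4.2),
$$|v_K|\ge n^{-3},\qquad p_k\ge n^{-C},\qquad|z_k|\le C\sqrt L\qquad(k\le K).$$
As in Section 5, we may also assume $r_k^2\le C(n/k+L)$ and $h_k^2\sim n-k$ for $\sqrt n\le k\le K$. We may thus fix a skeleton with these properties and with $\theta_K\ge n^{-6}$.

Write $w_k=w_k^{K+1}$ and $W_i=\sum_{i<k\le K}w_k^2$. Then $W_{K-1}\ge n^{-12}$, while $W_0\le1$ on a flawless run. The relation $f_i^TX_{K+1}=0$ reads
$$w_i=\theta_i\Big(1-\sum_{k>i}w_k\Big)-\frac1{h_i}\sum_{k>i}w_k\xi_{ki}.$$
Let $\mathcal F_i$ be generated by the $\xi_{kl}$ with $l>i$. It determines $w_k$ for $k>i$. Given $\mathcal F_i$, the $\xi_{ki}$ are independent, and Lemma 2.1 applies to each because marginals preserve log-concavity. Thus
$$h_iw_i/\sqrt{W_i}=t_i-Y_i,\qquad Y_i=W_i^{-1/2}\sum_{k>i}w_k\big(\xi_{ki}-\mathbb E(\xi_{ki}\mid\mathcal F_i)\big),$$
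where $t_i$ is determined by $\mathcal F_i$ and $\mathbb E(e^{xY_i}\mid\mathcal F_i)\le e^{x^2/2}$.

Let $\kappa_{ki}$ be the relative entropy of the conditional law of $\xi_{ki}$ with respect to $N(0,1)$, and set $\kappa_i=\sum_{k>i}w_k^2\kappa_{ki}/W_i$. By the chain rule, $\mathbb E\sum_i\kappa_{ki}=\log(1/p_k)\le CL$. Since $\xi_k$ is independent of $\mathcal F_{k-1}$,
$$\mathbb E\sum_i\kappa_i\mathbf 1_{W_i\le1}\le CL\ \mathbb E\sum_k\frac{w_k^2}{W_{k-1}}\mathbf 1_{W_{k-1}\le1}\le CL(1+12L).$$
So, outside an event of probability $o(1)$, a flawless run has $\kappa_i\le n^{-1/2}$ for all but $o(n)$ indices.

For such $i$, at least half of $W_i$ comes from $k$ with $\kappa_{ki}\le2n^{-1/2}$. Each of these $\xi_{ki}$ has conditional mean $o(1)$ and, by Pinsker's inequality, is within $n^{-1/4}$ of $N(0,1)$ in total variation. Its centered generating function is therefore at least $e^{c_0x^2}$ for $|x|\le\sqrt L/3$, with $c_0>0$ absolute. For $|x|\le20$ this follows by integrating the nonnegative function $e^y-1-y$ over a bounded range of $\xi_{ki}$. For larger $|x|$ it follows from the Gaussian tail beyond $x$.

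With $x=\sqrt L/3$ we obtain
$$\mathbb E(e^{xY_i}\mid\mathcal F_i)\ge e^{c_0x^2/2},\qquad\mathbb E(e^{2xY_i}\mid\mathcal F_i)\le n^{2/9}.$$
The Paley–Zygmund inequality gives an absolute $c_1\in(0,1)$ with
$$\mathbb P(Y_i\ge c_1\sqrt L\mid\mathcal F_i)\ge n^{-1/4}.$$

Reveal the indices $i$ in decreasing order. Whenever $\kappa_i\le n^{-1/2}$ and $t_i\le c_1\sqrt L$, the weight $w_i$ is nonpositive with conditional probability at least $n^{-1/4}$. The chance of surviving $\sqrt n$ such occasions is $o(1)$. Also, by Markov's inequality, with probability $1-o(1)$ only $o(n)$ of the $Y_i$ exceed $c_1\sqrt L/2$.

Outside an event of probability $o(1)$, a flawless run therefore has
$$W_{i-1}/W_i\ge1+c_1^2L/4h_i^2$$
for all but $o(n)$ indices $i<K$. Multiplying,
$$12L\ge\log(W_0/W_{K-1})\ge\big(\tfrac14c_1^2-o(1)\big)L\log(1/\delta).$$
This is false for large $n$ if $\delta=\exp(-52/c_1^2)$. Theorem 9.1 is proved, and with Section 8 so is Theorem 1.1.

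## 10. Variants and extensions

The choice of the starting point entered only in the note of Section 4. Theorem 1.1 therefore also holds when the algorithm starts from $P_1$.

Two questions remain open. The first is to count the minor cycles below the threshold. Our analysis follows the true run only up to its first deletion, after which the search directions lose their exact Markov structure. The calculation of Section 8 suggests about $en^2/(2m\log^2(m/n))$ minor cycles when $n^{1+\varepsilon}\le m\ll n^2/\log^2n$, but we have not proved this.

The second is to treat Wolfe's own distribution, the uniform one on a cube. We expect the same threshold, but Lemma 4.1 depends on the Gaussian law. Our errors also vanish very slowly, so the theorem should not be read as a numerical prediction for dimensions as small as those he tested.
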